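# Necessary and sufficient conditions for the queue replacement principle in many-to-one networks with heterogeneous commuters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines when the queue replacement principle (QRP) holds, that is, when the queueing delays of a dynamic user equilibrium (DUE) equal the capacity prices of the associated queue-free linear program. Sakai, Akamatsu and Satsukawa gave a sufficient condition for corridors, proportional schedule delay costs and a restricted set of demands. We consider any many-to-one network with generic capacities, allow route choice, and give each commuter group its own schedule delay cost function. We prove that the QRP holds for every demand if and only if two conditions are met. The slopes of the cost functions must satisfy a finite system of linear inequalities and, when bottlenecks act in tandem, all groups must rank arrival times in the same order. Moreover, under the strict form of the slope condition, *every* DUE has these queueing delays. Finally, we evaluate the conditions for corridors, where one of the known slope bounds is unnecessary and the others are sharp.

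## 1. Introduction

### 1.1. Background

In the bottleneck model of Vickrey (1969), the time a commuter loses in the equilibrium queue equals the toll that commuter would pay in the dynamic system optimal (DSO) state. This identity is the QRP. It reduces an equilibrium problem to a linear program (LP), and it shows that optimal pricing raises revenue without harming any commuter.

With several bottlenecks the identity can fail. Fu et al. (2022) established it for homogeneous commuters on a corridor under a bound on the slope of the schedule delay cost. Sakai et al. (2022, Theorem 4.1) extended it to groups with costs $\beta^k c(t)$. For capacities $\mu_1>\dots>\mu_N$, numbered from the destination, their condition is

$$\max\left\{-1,\ -\frac{\mu_i-\mu_{i+1}}{\mu_i\beta^{\max}-\mu_{i+1}\beta^{\min}}\right\}<\dot c(t)<\frac{\mu_i-\mu_{i+1}}{\beta^{\max}\mu_{i+1}},\qquad 1\le i<N. \tag{1}$$

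Their proof uses a closed-form DSO solution. That solution requires each bottleneck to be priced during a single interval, and exactly when its own origin sends flow (their Assumption 3.1). The conclusion is that some DUE state has the optimal prices as its queueing delays. They leave more general heterogeneity and more general networks as open problems.

### 1.2. Purpose

This study replaces (1) by a necessary and sufficient condition, for general networks and general schedule delay costs. The analysis has three parts.

In part (I), we decompose the DSO problem in time. Once the commuting costs are fixed, each instant poses a static flow problem with finitely many solution patterns, which we call regimes. This decomposition needs no assumption on the demand.

In part (II), we observe that a DUE solves the same static problems with rescaled capacities. We determine exactly when each regime survives the rescaling, and when the resulting changes in flow cancel over the morning.

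In part (III), we use a potential function to exclude every other equilibrium queueing pattern.

### 1.3. Literature review

For a single bottleneck, Lindsey (2004) studied existence and uniqueness with several groups, and Iryo and Yoshii (2007) and Akamatsu et al. (2021) obtained the equilibrium from an LP. Kuwahara (1990) and Arnott et al. (1993) analyzed small networks case by case. Akamatsu et al. (2015) formulated the corridor problem in the coordinates used here and gave existence and uniqueness results for it.

Two later studies are closest to this one. Sakai et al. (2025) introduced a generalized QRP for many-to-one networks with route choice and homogeneous commuters. They test it for a given demand by solving a second LP. They also give a sufficient condition, assuming that a link is priced only while its upstream node generates flow. Sakai et al. (2026) gave sufficient conditions for a corridor with heterogeneous preferred arrival times. In their model a land market decides which types live at each origin. Here the demands are exogenous, so our necessity result does not conflict with theirs.

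We borrow three ideas. Fixing the prices first and then seeking a flow is the approach of Fu et al. (2022) and Sakai et al. (2022, 2025). The cancellation between early and late arrivals extends the demand conservation argument of Sakai et al. (2022). The potential function in part (III) is adapted from Cominetti et al. (2022) and Olver et al. (2021), who treat one origin with constant inflow and no departure time choice.

The contributions are as follows.

1. **Characterization of the QRP.** We give a necessary and sufficient condition for the QRP to hold for all demands (Theorem 4.1(a)).
2. **The admissible heterogeneity.** With bottlenecks in tandem, the cost functions may differ by increasing transformations, subject to the slope condition, and in no other way.
3. **The QRP for every equilibrium.** Under the strict condition, the DUE queueing delays and costs are unique, even with route choice (Theorem 4.1(b)).
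4. **Explicit conditions.** We obtain the exact form of (1), without the earlier assumption on demand, and a simple sufficient bound for general networks (Section 5).

### 1.4. Structure of this paper

Section 2 describes the model. Section 3 solves the DSO problem, and Section 4 states the main theorem. Section 5 applies it, and Section 6 concludes. Appendix A lists the notation and Appendix B contains the proofs.

## 2. Model settings

### 2.1. Networks and commuters

Consider a finite directed network with a destination $0$ that has no outgoing link and can be reached from every node. Some or all of the other nodes are origins. Link $e=(i,j)$ has a free-flow time $d_e\ge0$ and a first-in-first-out point queue of capacity $\mu_e>0$. Every directed cycle has positive free-flow time.

For a link set $A$ and a vector $m$, write $m(A)=\sum_{e\in A}m_e$. Nonempty link sets $A,B$ form a *cut pair* if all links of $A$ leave, and all links of $B$ enter, some node set $S\not\ni0$ that is connected when directions are ignored. We assume the following throughout.

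**Assumption 2.1.** $\mu(A)\ne\mu(B)$ for every cut pair.

This holds for all capacity vectors outside finitely many hyperplanes. In a corridor it says that the capacities are distinct, so it covers the corridors in (1).

There are $K$ groups. The group-$k$ commuters at origin $i$ form *class* $(i,k)$, of mass $Q_{i,k}\ge0$. The vector $Q$ is the *demand*. All commuters value travel time at $1$.

The schedule delay cost $c_k:\mathbb R\to[0,\infty)$ is continuous. It decreases strictly to $0$ at a preferred time, which may depend on $k$, then increases strictly, and it tends to $\infty$ in both directions. Each bounded interval splits into finitely many closed pieces on which $c_k$ is continuously differentiable. We write $\dot c_k$ for the right derivative and assume, as usual, that $\dot c_k>-1$.

### 2.2. Formulation in a Lagrangian-like coordinate system

All variables are indexed by the arrival time $t$ at the destination. Let $q_{i,k}(t)$ be the flow of class $(i,k)$, $y_e(t)$ the flow that has used link $e$, and $w_e(t)\ge0$ the queueing delay on $e$.

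Let $\pi_v(w)$ be the shortest distance from node $v$ to $0$ under the lengths $d+w$. The passing time at $v$ is $\tau_v(t)=t-\pi_v(w(t))$. We require $w$ to be locally absolutely continuous and to satisfy the consistency condition

$$\dot\tau_v(t)>0\quad\text{for all }v\text{ and almost every (a.e.) }t. \tag{2}$$

### 2.3. Physical conditions for a dynamic traffic flow

For a capacity vector $m>0$, let $X(m)$ be the polytope of all $x=(q,y)\ge0$ with $y\le m$ and

$$\sum_{e\text{ leaving }v}y_e-\sum_{e\text{ entering }v}y_e=\sum_k q_{v,k}\qquad(v\ne0). \tag{3}$$

The right side is zero if $v$ is not an origin. Demand conservation is

$$\int q(t)\,dt=Q. \tag{4}$$

Commuters who arrive during $dt$ leave link $e=(i,j)$ during $\dot\tau_j\,dt$. The queueing condition is therefore

$$0\le w_e(t)\perp m_e(t)-y_e(t)\ge0,\qquad m_e(t)\equiv\mu_e\dot\tau_j(t). \tag{5}$$

## 3. Dynamic system optimal problem

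This section formulates the DSO problem, decomposes it into static problems and derives its prices.

### 3.1. Formulation of the DSO problem

$$\textbf{[DSO]}\qquad\min\int\Big(\sum_{i,k}c_k(t)q_{i,k}(t)+d\cdot y(t)\Big)dt\quad\text{s.t. (4) and }x(t)\in X(\mu)\text{ a.e.}$$

In a corridor or a tree, this is the queue-free system optimum. When a node has routes of different free-flow times, it is the multi-group version of the auxiliary LP of Sakai et al. (2025), which need not be the physical optimum. The QRP below is then their generalized QRP. We use one name for both cases.

For a vector $u=(u_{i,k})$ of *bids*, consider the static problem

$$\textbf{[ST}(u,m)\textbf{]}\qquad\max\{u\cdot q-d\cdot y:\ x\in X(m)\}.$$

We say that $w\ge0$ *supports* $x\in X(m)$ at $(u,m)$ if, for all classes and all links $e=(i,j)$,

$$\begin{aligned}
&0\le q_{i,k}\perp\pi_i(w)-u_{i,k}\ge0,\\
&0\le y_e\perp d_e+w_e+\pi_j(w)-\pi_i(w)\ge0,\\
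&0\le w_e\perp m_e-y_e\ge0.
\end{aligned}\tag{6}$$

Such a $w$ is a *price vector*. By LP duality, a price vector exists, and each price vector supports exactly the optimal solutions.

For a vector $\rho=(\rho_{i,k})$ of commuting costs, put $u^\rho_{i,k}(t)=\rho_{i,k}-c_k(t)$. The optimality conditions of [DSO] are (4) and the requirement that, for some $\rho$, a vector $p^{\rm SO}(t)$ supports $x(t)$ at $(u^\rho(t),\mu)$ a.e. We call $p^{\rm SO}$ an optimal pricing pattern.

### 3.2. Regimes of the static problem

A bid vector $u$ is *regular* if all solutions of [ST$(u,\mu)$] have the same $q$. The solution set is then called a *regime*. Regimes are faces of $X(\mu)$, so there are finitely many, and they depend only on the network and its classes. Let $U_R$ be the set of bids at which every point of regime $R$ is optimal.

A link is *saturated* in $R$ if $y_e=\mu_e$ throughout $R$, *empty* if $y_e=0$ throughout $R$, and *free* otherwise. The *used* nodes are the destination and the ends of nonempty links. Ignoring directions, the free links divide the used nodes into connected *clusters*. The *roots* are the destination and the classes with $q_{i,k}>0$, each class being located at its origin.

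Define

$$X_R(m)=\{x\in X(m):\ y_e=m_e\text{ on saturated links},\ y_e=0\text{ on empty links},\ q_{i,k}=0\text{ except at roots}\}.$$

We say that $R$ *fits* $m$ if $X_R(m)\ne\emptyset$. It *strictly fits* $m$ if some point of $X_R(m)$ has $0<y_e<m_e$ on all free links and $q_{i,k}>0$ for all root classes. Note that $X_R(\mu)=R$ and that $R$ strictly fits $\mu$.

**Lemma 3.1.**

(a) The nonregular bids lie in finitely many hyperplanes. Every regular bid has a neighborhood of regular bids with the same regime. The sets $U_R$ are closed and convex, and they cover all bids.

(b) Every cluster contains exactly one root.

(c) Strict fitting is an open condition on $m$. All points of $X_R(m)$ have the same class flows $q^R(m)$. For a root $(i,k)$,

$$q^R_{i,k}(m)=m(A)-m(B), \tag{7}$$

where $A$ and $B$ are the saturated links leaving and entering its cluster.

**Lemma 3.2.**

(a) [ST$(u,\mu)$] has exactly one price vector $W(u)$. The map $W$ is affine on each $U_R$, and hence Lipschitz. On $U_R$, $\pi_v(W(u))$ is constant for $v$ in the destination's cluster, and $\pi_v(W(u))-u_{i,k}$ is constant for $v$ in the cluster of root $(i,k)$.

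(b) If $u\in U_R$, then $W(u)$ supports every point of $X_R(m)$ at $(u,m)$. If also $R$ strictly fits $m$, then $W(u)$ is the only price vector of [ST$(u,m)$].

(c) If $u$ is regular with regime $R$, every point supported by $W(u)$ at $(u,m)$ lies in $X_R(m)$.

### 3.3. Optimal pricing pattern

Put $w^\rho(t)=W(u^\rho(t))$. Let $\pi^\rho$, $\tau^\rho$ and $m^\rho$ be the distances, passing times and capacities in (5) that $w^\rho$ would produce as a queueing pattern. We say that $R$ is *optimal at $t$* if $u^\rho(t)\in U_R$. For $e=(i,j)$, define

$$\mu^R_e(t)=\begin{cases}\mu_e\,(1+\dot c_k(t))&\text{if $j$ lies in a cluster whose root is a class of group }k,\\ \mu_e&\text{otherwise.}\end{cases} \tag{8}$$

**Lemma 3.3.** The pattern $w^\rho$ is Lipschitz and has bounded support. The right derivatives $\dot\tau^\rho_v(t)$ exist and are positive for all $t$. If $R$ is optimal along a sequence $t_n\downarrow t$ with $t_n>t$, then $m^\rho(t)$ and $\mu^R(t)$ agree on the nonempty links of $R$. In particular, for a.e. $t$, $X_R(m^\rho(t))=X_R(\mu^R(t))$ for every $R$ optimal at $t$.

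Let $\mathcal Q^{\rm SO}(\rho)$ be the set of vectors $\int q\,dt$ over measurable flows supported by $w^\rho(t)$ at $(u^\rho(t),\mu)$ a.e. Let $V(u)$ be the optimal value of [ST$(u,\mu)$].

**Proposition 3.1 (Solution to the DSO problem).** For every demand $Q$, the concave function

$$\rho\mapsto Q\cdot\rho-\int V(u^\rho(t))\,dt \tag{9}$$

has a maximizer, and every maximizer satisfies $Q\in\mathcal Q^{\rm SO}(\rho)$. The optimal pricing pattern is unique up to null sets. It equals $w^\rho$ for every $\rho$ with $Q\in\mathcal Q^{\rm SO}(\rho)$.

## 4. Queue replacement principle and the dynamic user equilibrium problem

This section formulates the DUE problem, characterizes the QRP and draws the welfare consequence.

### 4.1. Formulation of the DUE problem

**[DUE]** Find $x(\cdot)$, $w(\cdot)$ and $\rho$ satisfying (2) and (4), such that $w(t)$ supports $x(t)$ at $(u^\rho(t),m(t))$ a.e., with $m(t)$ given by (5).

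The three lines of (6) now express departure time choice, route choice and queueing. For a corridor with $c_k=\beta^kc$, this is problem [DUE-LCP] of Sakai et al. (2022).

**Definition 4.1.** The *QRP holds for $Q$* if [DUE] has a solution with $w=p^{\rm SO}$.

### 4.2. Queue replacement principle and the DUE solution

Substituting prices for delays changes the capacities from $\mu$ to $\mu^R(t)$. The first requirement is that the flow remain feasible at each instant.

**Definition 4.2.** The *slope condition* holds if every regime $R$ fits $\mu^R(t)$ for every $t$. It holds *strictly* if all these fits are strict.

Whether $R$ fits $m$ is determined by the projection of a polyhedral cone. The slope condition is therefore a finite system of linear inequalities in $\dot c_1(t),\dots,\dot c_K(t)$. It does not involve the demand.

The second requirement is that the changes in (7) integrate to zero for each class. This leads to two further notions.

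**Definition 4.3.** The network is *tandem* if, in some regime, a saturated link enters a cluster other than the destination's from outside that cluster. The groups are *aligned* if $c_k(t)=c_k(t')$ implies $c_l(t)=c_l(t')$ for all $k,l,t,t'$.

Equivalently, aligned groups have costs $c_k=\varphi_k\circ c_1$ with $\varphi_k$ strictly increasing. Proportional costs are the case of linear $\varphi_k$.

**Theorem 4.1 (Necessary and sufficient condition for the QRP).**

(a) The QRP holds for every demand if and only if

- (i) the slope condition holds, and
- (ii) the groups are aligned or the network is not tandem.

Otherwise it fails on a nonempty open set of strictly positive demands.

(b) Suppose that (ii) holds and that (i) holds strictly. Then, for every demand, every solution of [DUE] has $w=p^{\rm SO}$.

The positive statements rest on two propositions. Define $\mathcal Q^{\rm UE}(\rho)$ in the same way as $\mathcal Q^{\rm SO}(\rho)$, with $m^\rho(t)$ in place of $\mu$. By Lemma 3.3, it is the set of demands that have a DUE with costs $\rho$ and delays $w^\rho$.

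**Proposition 4.1 (Solution to the DUE problem).** Assume (ii) and fix $\rho$. Suppose that, for a.e. $t$, every regime $R$ optimal at $t$ fits $\mu^R(t)$. Then $\mathcal Q^{\rm UE}(\rho)=\mathcal Q^{\rm SO}(\rho)$, and the QRP holds for every demand in this set.

If $u^\rho(t)$ is regular a.e., with regime $R(t)$, this fitting hypothesis is also necessary for the QRP at $Q\in\mathcal Q^{\rm SO}(\rho)$. The DUE class flows are then $q^{R(t)}(\mu^{R(t)}(t))$.

**Proposition 4.2 (Form of every equilibrium).** If the slope condition holds strictly, every solution $(x,w,\rho)$ of [DUE] has $w=w^\rho$.

Proposition 4.2 does not assume (ii). Thus, under the strict slope condition and for arbitrary heterogeneity, an equilibrium queueing pattern is the optimal pricing pattern of *some* demand. Condition (ii) ensures that the actual demand is such a demand.

### 4.3. Comparison between the DUE and DSO solutions

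**Corollary 4.1 (Pareto improvement).** In a tree network satisfying the hypotheses of Theorem 4.1(b), each commuter has the same cost in every DUE as under optimal pricing. The total cost of every DUE exceeds the optimal value of [DSO] by exactly the toll revenue $\int\mu\cdot p^{\rm SO}(t)\,dt$.

The Pareto improvement therefore does not depend on which equilibrium prevails before pricing is introduced.

## 5. Applications of the characterization

### 5.1. Corridor networks

**Corollary 5.1.** Consider a corridor with origins $1,\dots,N$, where $N\ge2$, link $i$ joins $i$ to $i-1$, and $\mu_1>\dots>\mu_N$. The QRP holds for every demand if and only if the groups are aligned and, for all $k,l,t$,

$$\begin{aligned}
\mu_{i+1}(1+\dot c_l(t))&\le\mu_i&&(1\le i<N),\\
\mu_{i+1}(1+\dot c_l(t))&\le\mu_i(1+\dot c_k(t))&&(2\le i<N).
\end{aligned}\tag{10}$$

If in addition these inequalities are strict, every DUE has $w=p^{\rm SO}$. For $c_k=\beta^kc$, condition (10) becomes

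$$\dot c(t)\le\frac{\mu_i-\mu_{i+1}}{\beta^{\max}\mu_{i+1}}\ \ (1\le i<N),\qquad \dot c(t)\ge-\frac{\mu_i-\mu_{i+1}}{\mu_i\beta^{\max}-\mu_{i+1}\beta^{\min}}\ \ (2\le i<N). \tag{11}$$

Compared with (1), the capacity-dependent lower bound at $i=1$ disappears. The remaining bounds cannot be relaxed in a statement that covers all demands.

Dropping the earlier assumption on demand is a real extension. Take $N=2$, with only $\beta=1$ commuters at origin 1 and only $\beta=1/2$ commuters at origin 2. Choose the demand for which their costs, net of free-flow time, are $3$ and $2$. Then

$$p_1^{\rm SO}=(3-c)^+,\qquad p_2^{\rm SO}=(2-c/2-p_1^{\rm SO})^+.$$

Bottleneck 2 is priced on the two separate intervals where $2<c<4$, so Assumption 3.1 of Sakai et al. (2022) fails. Neither bottleneck can be deleted as never priced. Corollary 5.1 covers this demand.

The corollary also settles the standard piecewise linear case. The QRP can hold for all demands only if the groups share one preferred time and one ratio of late to early penalty, however small the penalties are.

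### 5.2. General networks

Let $\kappa>1$ be the minimum of $\max\{\mu(A)/\mu(B),\ \mu(B)/\mu(A)\}$ over all cut pairs, with $\kappa=\infty$ if there is none.

**Corollary 5.2.** The slope condition holds if, for all $t$,

$$\frac{\max\{1,\,1+\dot c_1(t),\dots,1+\dot c_K(t)\}}{\min\{1,\,1+\dot c_1(t),\dots,1+\dot c_K(t)\}}\le\kappa. \tag{12}$$

It holds strictly if (12) is strict. In particular, suppose that the groups are aligned and $1/\kappa<1+\dot c_k(t)<\kappa$ for all $k,t$. Then a DUE exists for every demand, and every DUE has $w=p^{\rm SO}$.

For a specific network, the regimes give the exact bounds. Suppose that two origins feed a junction through links of capacities $\mu_1$ and $\mu_2$. The junction generates no demand, and its outgoing link has capacity $\mu_3$ with $\max\{\mu_1,\mu_2\}<\mu_3<\mu_1+\mu_2$.

Only the regimes that saturate link 3 and one feeder restrict the slopes. If feeder 1 is saturated, feeder 2 must carry $\mu_3-\mu_1(1+\dot c_k)$ within a capacity of $\mu_2(1+\dot c_k)$, and symmetrically. Hence the QRP holds for all demands exactly when the groups are aligned and

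$$\frac{\mu_3}{\mu_1+\mu_2}\le1+\dot c_k(t)\le\frac{\mu_3}{\max\{\mu_1,\mu_2\}}\qquad\text{for all }k,t.$$

## 6. Conclusion

This study characterized the many-to-one networks and schedule delay costs for which the QRP holds for all demands. There are exactly two obstructions. Steep slopes make a regime infeasible. Disagreement about the ranking of arrival times prevents the early and late changes in flow from cancelling. When the second is absent and the slope condition is strict, the optimal prices are the only equilibrium queueing delays.

The analysis excludes the exact capacity ties ruled out by Assumption 2.1, and it keeps a common value of travel time. Removing these restrictions, and treating several destinations, remain open.

## Appendix A. List of notations

| Symbol | Meaning |
|---|---|
| $\mu_e,\ d_e$ | Capacity and free-flow time of link $e$ |
| $c_k,\ Q_{i,k},\ \rho_{i,k}$ | Schedule delay cost, demand and commuting cost |
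| $x=(q,y)$ | Class flows and link flows |
| $w,\ \pi_v,\ \tau_v$ | Delays, distance to the destination and passing time |
| $W(u),\ V(u)$ | Price vector and value of [ST$(u,\mu)$] |
| $U_R,\ X_R(m),\ q^R(m)$ | Bids, flows and class flows associated with regime $R$ |
| $\mu^R(t)$ | Rescaled capacities of regime $R$ |
| $u^\rho,\ w^\rho,\ m^\rho$ | Bids, prices and rescaled capacities generated by $\rho$ |

## Appendix B. Proofs of propositions

The dual of [ST$(u,m)$] minimizes $m\cdot w$ subject to

$$w\ge0,\qquad\tilde\pi_0=0,\qquad\tilde\pi_i\ge u_{i,k},\qquad\tilde\pi_i\le d_e+w_e+\tilde\pi_j\quad(e=(i,j)).$$

A feasible $\tilde\pi$ can be raised to $\pi(w)$. The price vectors are therefore exactly the $w$-parts of dual optimal solutions.

An optimal flow contains no directed cycle, and it gives no flow to a class with a negative bid. If all bids are negative, the only optimal flow and the only price vector are zero.

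### B.1. Proof of Lemma 3.1

(a) At a nonregular $u$, two vertices with different $q$ have equal objective values. This places $u$ in one of finitely many hyperplanes.

Let $u$ be regular with regime $R$. Both $q$ and $d\cdot y$ are constant on $R$, so the objective is constant on $R$ for every bid. Near $u$, only vertices of $R$ can be optimal, so the optimal set is still $R$.

Each $U_R$ is defined by finitely many weak linear inequalities. Their union is closed and dense, and so contains every bid.

(b) Take $x$ in the relative interior of $R$. If a cluster had two roots, we could shift a small flow between them along free links. The new point would lie in $R$ and have a different $q$, which is impossible.

Suppose a cluster has no root. Since $x$ has no directed cycle, positive flow leaves the cluster, and by (3) the same amount enters it. Both flows use only saturated links. These links form a cut pair of equal capacities, contrary to Assumption 2.1.

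(c) Summing (3) over a cluster gives (7). After a small change of $m$, reset the saturated links to capacity and restore (3) along paths of free links to the roots. The corrections are small, so the strict inequalities persist. ∎

### B.2. Proof of Lemma 3.2

Suppose that $w$ supports, at $(u,m)$, a point witnessing that $R$ strictly fits $m$. By (6),

$$w_e=0\text{ on free and empty links},\qquad\pi_i-\pi_j=d_e\text{ on free links},\qquad\pi_i=u_{i,k}\text{ for root classes}. \tag{B.1}$$

Together with $\pi_0=0$ and Lemma 3.1(b), these equations determine $\pi$ on every cluster, in the form stated in (a). On saturated links, $w_e=\pi_i-\pi_j-d_e$. Thus $w$ is given by an affine function of $u$ that does not involve $m$. Taking $m=\mu$ and $u\in U_R$ proves (a), and a general $m$ gives the uniqueness in (b). The same equations show that $W(u)$ satisfies (6) with every point of $X_R(m)$.

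For (c), we use the strict complementarity theorem of Goldman and Tucker (1956): a solvable LP has a primal–dual optimal pair in which exactly one member of each complementary pair vanishes. It yields a dual solution $(W(u),\tilde\pi)$ of [ST$(u,\mu)$] with a positive multiplier on every inequality that is tight throughout $R$.

The dual constraints do not involve the capacities. If $W(u)$ is a price vector of [ST$(u,m)$], this dual solution is therefore optimal there as well. Complementary slackness forces every optimal solution into $X_R(m)$. ∎

### B.3. Proof of Lemma 3.3

The bids are locally Lipschitz in $t$ and negative for large $|t|$, which gives the first claim. The map $u\mapsto\pi_v(W(u))$ is continuous and piecewise affine, so $\pi_v^\rho$ has right derivatives everywhere.

Suppose that $R$ is optimal along $t_n\downarrow t$. Such a regime exists for every $t$, and it is also optimal at $t$. By Lemma 3.2(a), $\dot\tau_v^\rho(t)$ equals $1$ in the destination's cluster and $1+\dot c_k(t)$ in a cluster with a group-$k$ root. This proves the agreement with (8).

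A shortest route from an unused node follows empty links, which have zero price, up to its first used node. Along a subsequence this initial path is fixed, so its two ends have the same right derivative. Thus all the $\dot\tau^\rho_v(t)$ are positive.

Finally, a subset of $\mathbb R$ has only countably many points that are isolated from the right. Applying this to $\{t:u^\rho(t)\in U_R\}$ gives the last claim. ∎

### B.4. Proof of Proposition 3.1

Fix a vector $h$ indexed by classes, and order the regimes. Let $R_h(u)$ be the first regime $R$ with $u+\varepsilon h\in U_R$ for all small $\varepsilon\ge0$. By Lemma 3.1(a), it exists and is a Borel function of $u$.

**Lemma B.1.** Fix $\rho$, and let $m(\cdot)>0$ be bounded and measurable. Suppose that, for a.e. $t$, every regime optimal at $t$ fits $m(t)$. Let $\mathcal Q$ be the set of vectors $\int q\,dt$ over flows supported by $w^\rho(t)$ at $(u^\rho(t),m(t))$ a.e. Then $\mathcal Q$ is nonempty, convex and compact, and

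$$\max_{Q'\in\mathcal Q}h\cdot Q'=\int h\cdot q^{R(t)}(m(t))\,dt,\qquad R(t)\equiv R_h(u^\rho(t)). \tag{B.2}$$

*Proof.* The admissible flows vanish outside a fixed bounded interval and form a bounded, closed, convex subset of $L^2$. This set is weakly compact, so $\mathcal Q$ is convex and compact.

Let $x(t)$ be the point of least norm in $X_{R(t)}(m(t))$, which is measurable in $t$. By Lemma 3.2(b), it is admissible and solves [ST$(u^\rho(t)+\varepsilon h,m(t))$] for all small $\varepsilon\ge0$. It therefore maximizes $h\cdot q$ among the solutions for $\varepsilon=0$. Integration gives (B.2). ∎

*Existence.* Since $V(u)=V(u^+)$ and $c_k\ge0$, replacing $\rho$ by its positive part does not decrease (9). Sending flow along one shortest free-flow route shows that $V(u)\ge\mu_{\min}(u_{i,k}-\pi_i(0))$, where $\mu_{\min}=\min_e\mu_e$. Also $V\ge0$. For $\rho\ge0$ and $L>0$, function (9) is thus at most

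$$\Big(\sum Q_{i,k}-2L\mu_{\min}\Big)\max\rho_{i,k}+C_L, \tag{B.3}$$

where we integrated over $[-L,L]$ and $C_L$ is independent of $\rho$ and $Q$. Taking $L$ large shows that a maximizer exists.

At a maximizer, the derivative of (9) in each direction $h$ is nonpositive. By dominated convergence, $h\cdot Q\le\int h\cdot q^{R(t)}(\mu)\,dt$. Lemma B.1 and separation give $Q\in\mathcal Q^{\rm SO}(\rho)$. Integrating the pointwise optimality of the corresponding flow shows that it solves [DSO].

*Uniqueness.* Let $x$ and $x'$ satisfy the optimality conditions with $\rho$ and $\rho'$. By Lemma 3.2(a), their prices are $w^\rho$ and $w^{\rho'}$. They have the same demand and the same total cost, so their static objectives at the bids $u^\rho(t)$ have the same integral. Hence $x'(t)$ is optimal at both $u^\rho(t)$ and $u^{\rho'}(t)$ a.e.

At such a time, the optimal set at the midpoint of the two bids is the intersection of the two optimal sets. Some $U_R$ therefore contains both bids. Since $W$ is affine on $U_R$ and $u^\rho-u^{\rho'}$ is constant, $w^\rho-w^{\rho'}$ takes a.e. one of finitely many values. It is continuous and has bounded support, so it is zero. ∎

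### B.5. Proof of Proposition 4.1

**Lemma B.2.** Suppose that $Q\in\mathcal Q^{\rm SO}(\rho)$ and the QRP holds for $Q$. Then $Q\in\mathcal Q^{\rm UE}(\rho)$. For a.e. $t$ at which $u^\rho(t)$ is regular, with regime $R$, the DUE flow lies in $X_R(\mu^R(t))$.

*Proof.* By Proposition 3.1, there is a DUE with delays $w^\rho$ and some costs $\rho'$. If $Q_{i,k}>0$, both $\rho_{i,k}$ and $\rho'_{i,k}$ equal $\min_t(c_k(t)+\pi_i^\rho(t))$. If $Q_{i,k}=0$, the class has no flow and $\pi_i^\rho\ge u^\rho_{i,k}$. We may therefore replace $\rho'$ by $\rho$. The last claim follows from Lemmas 3.2(c) and 3.3. ∎

Lemma B.2 gives the statements of the proposition about regular bids. For the equality of the two sets, Lemma 3.3 lets us apply Lemma B.1 with both $m=\mu$ and $m=m^\rho$. It suffices to show that, for every $h$,

$$\int h\cdot\big[q^{R(t)}(m^\rho(t))-q^{R(t)}(\mu)\big]dt=0. \tag{B.4}$$

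If the network is not tandem, the set $B$ in (7) is empty and every link of $A$ ends in the destination's cluster. By (8) and Lemma 3.3, the integrand vanishes a.e.

Suppose instead that the groups are aligned. Then $u^\rho(t)$, $\pi^\rho(t)$ and $R(t)$ are Borel functions of $c_1(t)$. Since $q^R$ is linear and $m_e^\rho-\mu_e=-\mu_e\dot\pi_j^\rho$, the integrand is a finite sum of terms $f_v(c_1(t))\,\dot\pi_v^\rho(t)$ with $f_v$ bounded and Borel.

Let $\nu_v$ be the image under $c_1$ of the finite signed measure $\dot\pi_v^\rho\,dt$. For $z\ge0$, the set $\{c_1\le z\}$ is an interval $[t^-,t^+]$ with $c_1(t^-)=c_1(t^+)$. Hence

$$\nu_v([0,z])=\pi_v^\rho(t^+)-\pi_v^\rho(t^-)=0.$$

Thus $\nu_v=0$, and each term integrates to $\int f_v\,d\nu_v=0$. ∎

### B.6. Proof of Proposition 4.2

Let $(x,w,\rho)$ solve [DUE], and write $\pi_v(t)=\pi_v(w(t))$. For $e=(i,j)$, put $g_e=\pi_i-\pi_j-d_e$. By (2), (6) and continuity, $w_e=\max\{g_e,0\}$. Also $y_e=0$ a.e. where $g_e<0$. Define $g^\rho_e$ likewise from $w^\rho$.

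Both $w$ and $w^\rho$ vanish for large $|t|$. Suppose they differ, and let $(t_0,t_1)$ be a component of the open set where they do. Then $w(t_0)=w^\rho(t_0)$. We will find times just after $t_0$ at which they agree.

*Step 1: a reference regime.* As there are finitely many regimes, we can choose $R$ so that $J=\{t>t_0:u^\rho(t)\in U_R\}$ satisfies

$$\limsup_{\varepsilon\downarrow0}\frac{|J\cap(t_0,t_0+\varepsilon)|}{\varepsilon}>0. \tag{B.5}$$

Then $R$ is optimal at $t_0$. Put $\lambda_v=\dot\tau_v^\rho(t_0)>0$. By the proof of Lemma 3.3, $\lambda$ is constant on each cluster, and $\lambda_i=1+\dot c_k(t_0)$ for a root $(i,k)$.

By hypothesis and Lemma 3.3, $R$ strictly fits $m^\rho(t_0)$. Let $(q^*,y^*)$ witness this, and put $\theta_e=y_e^*/\lambda_j$. Then $\theta_e$ equals $\mu_e$ on saturated links, lies in $(0,\mu_e)$ on free links, and is $0$ on empty links.

*Step 2: the potential.* Define

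$$\Psi(t)=\sum_e\big(\mu_ew_e(t)-\theta_eg_e(t)\big)+\sum_{i,k}\frac{q^*_{i,k}}{\lambda_i}\big(\pi_i(t)-u^\rho_{i,k}(t)\big).$$

Every term is nonnegative, and every term vanishes at $t_0$ because $R$ is optimal there.

By (3), any flow and any node function $\phi$ with $\phi_0=0$ satisfy

$$\sum_{e=(i,j)}y_e(\phi_j-\phi_i)+\sum_{i,k}q_{i,k}\phi_i=0.$$

Put $r_v=\dot\tau_v(t)/\lambda_v$, so that $r_0=1$. Apply the identity to $x(t)$ with $\phi=\log r$ and to $(q^*,y^*)$ with $\phi=r-1$, and subtract. For a link $e=(i,j)$, write $a=\dot\tau_i(t)$, $b=\dot\tau_j(t)$ and $\eta=\lambda_j/\lambda_i$. Using $\dot g_e=b-a$, we obtain a.e.

$$-\dot\Psi=\sum_eE_e+\sum_{i,k}E_{i,k}, \tag{B.6}$$

where

$$E_e=y_e\log\frac b{a\eta}-\mu_e\dot w_e+\theta_ea(\eta-1),\qquad E_{i,k}=q_{i,k}\log r_i+q^*_{i,k}\Big(1-\frac{1+\dot c_k(t)}{\lambda_i}\Big).$$

*Step 3: lower bounds.* All statements in this step concern a.e. $t>t_0$ close to $t_0$. We use the fact that an absolutely continuous function has derivative zero a.e. on its zero set.

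First, $E_{i,k}\ge-o(1)$ as $t\downarrow t_0$. Its second term tends to zero by the right continuity of $\dot c_k$. If $q_{i,k}(t)>0$, then $\pi_i=u^\rho_{i,k}$ at $t$, so $\dot\tau_i(t)=1+\dot c_k(t)$. Since $t$ is close to $t_0$, continuity gives $\pi_i=u^\rho_{i,k}$ at $t_0$ too. The nonnegative function $\pi_i^\rho-u^\rho_{i,k}$ then vanishes at $t_0$, which gives $\lambda_i\le1+\dot c_k(t_0)$. Hence $\log r_i\ge-o(1)$. Finally, $q$ is bounded by the capacity entering the destination.

For the links, put $\omega(b,a)=b\log(b/a)-b+a$. The inequality $\log s\le s-1$ at $s=\sqrt{a/b}$ gives $\omega(b,a)\ge(\sqrt b-\sqrt a)^2$. Call a link *exceptional* if it is empty in $R$ and $\eta\ne1$. Note that $g_e^\rho$ has right derivative $\lambda_j-\lambda_i$ at $t_0$.

A nonexceptional link is saturated or has $\eta=1$, so $\theta_e(\eta-1)=\mu_e(\eta-1)$. Moreover, $g_e(t)\le0$ implies $\eta\ge1$. Indeed, a saturated link has $g_e^\rho\ge0$ on $J\cup\{t_0\}$, and continuity then forces $g^\rho_e(t_0)=0$. There are three cases.

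- If $g_e>0$, then $y_e=\mu_eb$ and $\dot w_e=b-a$, so $E_e=\mu_e\omega(b,a\eta)$.
- If $g_e=0$, then $a=b$, $\dot w_e=0$ and $y_e\le\mu_eb$, so $E_e\ge\mu_eb(\eta-1-\log\eta)=\mu_e\omega(b,a\eta)$.
- If $g_e<0$, then $E_e=\mu_ea(\eta-1)\ge0$.

An exceptional link has $\theta_e=0$ and $g_e^\rho\le0$ on $J\cup\{t_0\}$. Therefore

$$\text{either }g_e^\rho(t_0)<0,\quad\text{or }g_e^\rho(t_0)=0\text{ and }\eta<1. \tag{B.7}$$

If $g_e(t)<0$, then $E_e=0$. Otherwise the second alternative holds. In that case $E_e=-y_e\log\eta\ge0$ when $g_e=0$, and $E_e=\mu_e\omega(b,a)-\mu_eb\log\eta\ge0$ when $g_e>0$.

We have shown that $E_e\ge0$ for all links, and that

$$E_e\ge\mu_e\lambda_j(\sqrt{r_j}-\sqrt{r_i})^2\quad\text{if $e$ is nonexceptional and }g_e(t)\ge0. \tag{B.8}$$

*Step 4: the contradiction.* Integrating (B.6) and using $\Psi\ge0$ gives

$$\Psi(t_0+\varepsilon)=o(\varepsilon),\qquad\int_{t_0}^{t_0+\varepsilon}\sum_eE_e\,dt=o(\varepsilon). \tag{B.9}$$

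Because the fit is strict, $\Psi$ bounds a positive multiple of $|g_e|$ on free links, of $w_e$ on empty links, and of $\pi_i-u^\rho_{i,k}$ for root classes. So $w(t)$ satisfies (B.1) up to errors $o(t-t_0)$. Solving these equations as in Section B.2 gives $w(t)=w^\rho(t)+o(t-t_0)$ for $t\in J$. The same estimate follows for $g$. By (B.7), every exceptional link has $g_e(t)<0$ for $t\in J$ close to $t_0$.

By (B.5) and (B.9), there are times $t_n\in J$ with $t_n\downarrow t_0$ and $\sum_eE_e(t_n)\to0$. We choose them outside the null sets discarded above and the null set on which the DUE conditions fail.

From any node, a shortest route at time $t_n$ has $g_e\ge0$ on all its links, so (B.8) applies to each of them. Since $r_0=1$, we get $r_v(t_n)\to1$ for every $v$. That is, $m(t_n)\to m^\rho(t_0)$.

By Lemma 3.1(c), $R$ strictly fits $m(t_n)$ for large $n$. Now $w(t_n)$ is a price vector of [ST$(u^\rho(t_n),m(t_n))$], and $u^\rho(t_n)\in U_R$. Lemma 3.2(b) gives $w(t_n)=w^\rho(t_n)$, contradicting $t_n\in(t_0,t_1)$. ∎

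### B.7. Proof of Theorem 4.1

*Sufficiency and part (b).* Sufficiency follows from Propositions 3.1 and 4.1. Under the hypotheses of (b), a DUE with costs $\rho$ has $w=w^\rho$ by Proposition 4.2. Then $Q\in\mathcal Q^{\rm UE}(\rho)=\mathcal Q^{\rm SO}(\rho)$, so $w^\rho=p^{\rm SO}$ by Proposition 3.1.

For necessity, suppose that the QRP holds for every demand. Since $\mathcal Q^{\rm SO}(\rho)$ is never empty, Lemma B.2 applies to every $\rho$.

*Necessity of (i).* Fix a regime $R$ and a time $t_0$. Choose a regular $u$ with regime $R$, and put $\rho_{i,k}=u_{i,k}+c_k(t_0)$. Near $t_0$, the bids $u^\rho(t)$ are regular with regime $R$. By Lemma B.2, $R$ fits $\mu^R(t)$ for a.e. such $t$. Letting $t\downarrow t_0$ and taking a limit of feasible flows shows that $R$ fits $\mu^R(t_0)$.

*Necessity of (ii).* Let the network be tandem, and fix groups $k\ne l$. For a vector $a$ indexed by origins, let $\hat u(a)$ give class $(j,k)$ the bid $a_j$ and all other classes the bid $-1$.

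Take a regular $u$ whose regime has a saturated link entering a cluster rooted at some origin $i$. With $a_j=\max_{k'}u_{j,k'}$, the bids $\hat u(a)$ have the same optimal link flows. They are therefore regular with the same clusters, and all root classes now belong to group $k$. As in Lemma 3.1(a), the vectors $a$ with $\hat u(a)$ nonregular lie in finitely many hyperplanes. Perturb $a$ off these hyperplanes without changing the regime. Then $\hat u(a-z\mathbf 1)$ is regular for all but finitely many $z\in\mathbb R$. Call its regime $R_z$.

If $(i,k)$ is a root of $R_z$, put $\gamma(z)=\mu(A')-\mu(B)$. Here $B$ consists of the saturated links entering its cluster, and $A'$ of those leaving it for clusters other than the destination's. Otherwise put $\gamma(z)=0$. By (7) and (8),

$$q_{i,k}^{R_z}(\mu^{R_z}(t))-q_{i,k}^{R_z}(\mu)=\gamma(z)\,\dot c_k(t). \tag{B.10}$$

The step function $\gamma$ vanishes for large $z$. It is nonzero near $z=0$, because there $B\ne\emptyset$ and either $A'=\emptyset$ or Assumption 2.1 applies. Apart from finitely many points, we can therefore write

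$$\gamma(z)=\sum_{n=1}^M\gamma_n\mathbf 1\{z\le z_n\},\qquad z_1<\dots<z_M,\quad\gamma_M\ne0.$$

Put $\delta=c_l-c_k$, and choose $\vartheta$ such that $\{\delta=\vartheta\}$ is a null set. This excludes only countably many values. For $s\in\mathbb R$, set

$$\rho_{j,k}=a_j+s\ \text{ for all origins }j,\qquad\rho_{i,l}=a_i+s+\vartheta,$$

and set all other entries of $\rho$ to $-1$.

Compare the DSO flow and the DUE flow of Lemma B.2 for a demand in $\mathcal Q^{\rm SO}(\rho)$. Where $\delta(t)<\vartheta$, class $(i,l)$ outbids class $(i,k)$, which has no flow in either state. Where $\delta(t)>\vartheta$, only group $k$ has flow, and the bids are regular with regime $R_{c_k(t)-s}$ except at finitely many times. The two states serve the same mass of class $(i,k)$. Thus (B.10) gives

$$\int\mathbf 1\{\delta(t)>\vartheta\}\,\gamma(c_k(t)-s)\,\dot c_k(t)\,dt=0\qquad\text{for all }s.$$

Define $G(z)=\int_{\{c_k\le z\}}\mathbf 1\{\delta>\vartheta\}\,\dot c_k\,dt$. Then $G=0$ on $(-\infty,0]$, and $\sum_n\gamma_nG(z_n+s)=0$ for all $s$. If $M=1$, this gives $G\equiv0$. If $M>1$ and $G$ vanishes on $(-\infty,\zeta]$, the relation shows that it vanishes on $(-\infty,\zeta+z_M-z_{M-1}]$. So again $G\equiv0$.

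For $z>0$, let $t^-(z)<t^+(z)$ be the two solutions of $c_k(t)=z$. Changing variables on each monotone branch gives

$$0=G(z)=\int_0^z\Big(\mathbf 1\{\delta(t^+(\zeta))>\vartheta\}-\mathbf 1\{\delta(t^-(\zeta))>\vartheta\}\Big)d\zeta.$$

Suppose that $\delta(t^+(\zeta))\ne\delta(t^-(\zeta))$ for some $\zeta>0$, and choose $\vartheta$ strictly between these values. By continuity, the integrand is constantly $1$ or constantly $-1$ near $\zeta$, a contradiction. Hence $c_l(t^+(\zeta))=c_l(t^-(\zeta))$ for all $\zeta>0$. Since $k$ and $l$ were arbitrary, the groups are aligned.

*Failure on an open set.* It suffices to show that the demands satisfying the QRP form a closed set. Let $Q_n\to Q$, with the QRP holding for each $Q_n$. By (B.3), nonnegative maximizers $\rho_n$ of (9) are bounded. A subsequence converges to a maximizer $\rho$ for $Q$.

The patterns $w^{\rho_n}$ converge uniformly to $w^\rho$, with bounded Lipschitz constants and supports in a common bounded interval. On that interval, $m^{\rho_n}\to m^\rho$ weakly in $L^2$. The DUE flows of Lemma B.2 are bounded, so they converge weakly along a further subsequence.

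The linear constraints pass to the limit. So does each complementarity condition, since it states that the integral of a uniformly convergent factor times a weakly convergent factor is zero, both factors being nonnegative. Thus $Q\in\mathcal Q^{\rm UE}(\rho)$, and the QRP holds for $Q$. ∎

### B.8. Proof of Corollary 4.1

By Theorem 4.1(b), a class with positive demand has cost $\min_t\{c_k(t)+\pi_i(p^{\rm SO}(t))\}$ in both states. The total DUE cost is thus $Q\cdot\rho$, with $\rho$ as in Proposition 3.1. Static duality gives $u^\rho\cdot q-d\cdot y=\mu\cdot p^{\rm SO}$ for the DSO flow. Integrating, the optimal value of [DSO] is $Q\cdot\rho-\int\mu\cdot p^{\rm SO}\,dt$. ∎

### B.9. Proof of Corollary 5.1

Let $i_1<\dots<i_n$ be the saturated links of a regime. The capacities decrease strictly, so each origin $i_a$ sends positive flow. By Lemma 3.1(b), exactly one class $(i_a,k_a)$ at each of these origins has flow, and no other class does.

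Conversely, every such choice is a regime. Give class $(i_a,k_a)$ the bid $\pi_{i_a}(0)+a$ and all other classes the bid $-1$. A unit price on each link $i_a$ then supports that flow and no other. Taking $n=2$ shows that the corridor is tandem.

Put $i_0=0$, $s_0=1$ and $s_a=1+\dot c_{k_a}(t)$. Under (8), a free link $j$ with $i_a<j<i_{a+1}$ must carry $\mu_{i_{a+1}}s_a$, which is positive and below its capacity $\mu_js_a$. The last root also has positive flow. The regime therefore fits exactly when the remaining root flows satisfy

$$\mu_{i_a}s_{a-1}-\mu_{i_{a+1}}s_a\ge0\qquad(1\le a<n),$$

and it fits strictly exactly when these inequalities are strict.

The strongest inequalities have $i_{a+1}=i_a+1$. The case $a=1$ gives the first line of (10). The case $a\ge2$, which requires $i_a\ge2$, gives the second. Theorem 4.1 now applies.

For $c_k=\beta^kc$ and $\dot c\ge0$, the first line of (10) implies the second and is strongest at $\beta^l=\beta^{\max}$. For $\dot c<0$, the first line is automatic and the second is strongest at $\beta^k=\beta^{\max}$, $\beta^l=\beta^{\min}$. This gives (11). ∎

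### B.10. Proof of Corollary 5.2

Fix $R$ and $t$, put $m=\mu^R(t)$, and take a vertex $\hat x$ of $R$. It is a vertex of $X(\mu)$, so the links with $0<\hat y_e<\mu_e$ form a forest in which no tree contains two roots. Each tree of nodes used by $\hat x$ contains a root, by the argument for Lemma 3.1(b).

Assign flow $m_e$ where $\hat y_e=\mu_e$ and zero where $\hat y_e=0$. Equation (3) then determines the root flows and the flows $y_f$ on the forest. Each root flow, each $y_f$ and each $m_f-y_f$ has the form $\pm(m(A)-m(B))$, where $A$ leaves and $B$ enters a connected set not containing $0$. This set is either the whole tree or the part that $f$ separates from the root.

Each of these expressions is positive at $m=\mu$. If $A$ or $B$ is empty, it remains positive. Otherwise $A,B$ form a cut pair, so the larger of $\mu(A)$ and $\mu(B)$ is at least $\kappa$ times the smaller. By (12) the expression remains nonnegative, and it remains positive if (12) is strict.

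We thus obtain a point of $X_R(m)$ from each vertex of $R$. In the strict case, the average of these points witnesses a strict fit.

Aligned groups have a common preferred time, so their slopes never have opposite signs. For them, $1/\kappa<1+\dot c_k<\kappa$ implies that (12) is strict. Theorem 4.1 gives the last statement. ∎
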